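\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usetikzlibrary{calc}

\newtheorem{thm}{Theorem}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\title{A Short Proof of Franchise Instability in Spatial Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a franchise election, myopic voters decide by majority whether to replace the electorate, and they judge each electorate by the outcome that a social choice function assigns to it. Lageschulte and Nishimura showed that, with Euclidean preferences in two or more dimensions, a single population is unstable for every social choice function that respects unanimity. We give a shorter proof. It places 15 voters on the boundary of an equilateral triangle and defeats every status quo by the same two distance inequalities, with no exceptional cases or auxiliary theorems. A second short argument shows that, for rotationally symmetric and anonymous social choice functions, franchise elections produce cycles and cliques of every size already in the plane.
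\end{abstract}

\section{Introduction}

Can a group choose its decision rule so that no majority ever wants to change who votes? If not, how simple can the reason be?

Electorates that vote on their own membership have been studied by Barber\`a, Maschler and Shalev \cite{bms} and by Acemoglu, Egorov and Sonin \cite{aes}, among others. Lageschulte and Nishimura \cite{ln} brought the question to spatial voting. On a line, Black's median voter theorem \cite{black} supplies a stable rule. Their main theorem \cite[Corollary 2]{ln} says that in Euclidean spaces of higher dimension, no rule that respects unanimity is stable for all populations.

Their proof has three stages. For three voters at the corners of an equilateral triangle, the midpoints of the sides defeat every proposal except the midpoints themselves. Three further interior points are then shown to defeat these exceptions. Finally, a replication theorem turns the six proposals into voters, which gives a population of 27.

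Another route comes from the earlier work of de Azevedo and Hennebelle on peer selection. Their Propositions 4.1 and 5.8 \cite{dah} imply that there is a finite planar population in which every point loses a majority vote to some voter's ideal point, and this is the geometric content of the theorem. Their argument also starts from a triangle. It adds increasingly dense sets of challengers, replaces the original voters by large clusters, and passes to a limit.

We borrow from \cite{ln} the triangle with repeated corners and the idea of handing the franchise to one voter. Our contribution is a placement of the remaining voters for which a single step handles every status quo. It exploits the gap between half the side of the triangle and its circumradius, the same gap that Aronov, de Berg, Gudmundsson and Horton use to bound the quality of approximate plurality points \cite[Lemma 2.2]{abgh}. Our proofs rely on no result from these papers.

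In section 2 we recall the model, and in section 3 we prove the instability theorem. In section 4 we give one planar construction, for rotationally symmetric and anonymous social choice functions, that implies the five theorems on cycles and cliques in \cite{ln}.

\section{Franchise Elections and Stability}

The definitions follow \cite{ln}. A population is a nonempty finite multiset of ideal points in $V=\mathbb{R}^k$. A voter at $v$ prefers $p$ to $x$ when $\|v-p\|<\|v-x\|$. A social choice function $f$ assigns a point $f(A)\in V$ to each population $A$.

In a franchise election, the members of $A$ vote on replacing $A$ by a population $A'$. Those who prefer $f(A')$ to $f(A)$ vote in favor, those with the opposite preference vote against, and the rest abstain. We say that $A'$ wins if it has more votes in favor than against. Every election in sections 3 and 4 is won by more than half of all members of $A$, so the treatment of abstentions does not matter there.

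\begin{defn}[Instability]
A population $N$ is franchise unstable if some population $M$ wins against it. It is disenfranchisement unstable if $M$ can be taken to be a proper subpopulation of $N$. It is Overton unstable if $N$ and $M$ can each be described as all the voters in some convex set, called an Overton window.
\end{defn}

\section{Instability for Unanimous Social Choice Functions}

We make only one assumption about the social choice function.

\begin{defn}[Unanimity]
The function $f$ has the unanimity property if $f(A)=p$ whenever every member of $A$ is located at $p$.
\end{defn}

\begin{thm}\label{thm:main}
For each $k\ge 2$, there is a population $N$ of 15 voters in $\mathbb{R}^k$ that is franchise, Overton and disenfranchisement unstable for every social choice function $f$ with the unanimity property.
\end{thm}

\begin{proof}
Take an equilateral triangle of side $7$ centered at the origin. Put three voters at each corner, and one voter at each of the six points that divide a side into lengths $3$ and $4$. Each side then carries $3+1+1+3=8$ of the $15$ voters.

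Let $x=f(N)$, and name the corners so that $\|x-a\|\le\|x-b\|\le\|x-c\|$. Then
\[
\|x-b\|\ge \frac72>3
\qquad\text{and}\qquad
\|x-c\|\ge \frac{7}{\sqrt3}>4 .
\]
The first bound holds because $\|x-a\|+\|x-b\|\ge 7$. The second holds because $a+b+c=0$, so some corner $v$ has $v\cdot x\le 0$, and hence $\|x-v\|\ge\|v\|=7/\sqrt3$.

Let $p$ be the voter on the side $bc$ with $\|p-b\|=3$ and $\|p-c\|=4$. Both $b$ and $c$ prefer $p$ to $x$. The points closer to $p$ than to $x$ form a half-space, so all eight voters on $bc$ prefer $p$ to $x$. By unanimity $f(\{p\})=p$, and therefore the proper subpopulation $\{p\}$ wins against $N$. The convex sets $V$ and $\{p\}$ serve as the Overton windows.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.55]
\coordinate (b) at (0,0);
\coordinate (c) at (7,0);
\coordinate (a) at (60:7);
\draw (b)--(a)--(c);
\draw[very thick] (b)--(c);
\foreach \one/\two in {a/b,b/c,c/a}{
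  \fill (\one) circle (0.24);
  \fill ($(\one)!0.4286!(\two)$) circle (0.12);
  \fill ($(\one)!0.5714!(\two)$) circle (0.12);
}
\draw[dashed] (3,0) arc (0:60:3);
\draw[dashed] (3,0) arc (180:120:4);
\draw (3.3,3) circle (0.12);
\node[above] at (3.3,3.1) {$x$};
\node[above=4pt] at (a) {$a$};
\node[left=4pt] at (b) {$b$};
\node[right=4pt] at (c) {$c$};
\node[below=2pt] at (3,0) {$p$};
\end{tikzpicture}
\caption{Large dots hold three voters and small dots hold one. The status quo $x$ lies outside the circle of radius $3$ about $b$ and the circle of radius $4$ about $c$, so the whole side $bc$ prefers $p$.}
\end{figure}

\begin{rem}
With $w$ voters at each corner, the same proof gives $p$ at least $2w+2$ of the $3w+6$ votes. For large $w$, the population is therefore unstable under any given supermajority threshold below $2/3$. This matches the planar constant $2/3$ in \cite[Proposition 5.8]{dah}.
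\end{rem}

\section{Franchise Dynamics in the Plane}

Having seen that one election can overturn an electorate, we turn to sequences of elections.

\begin{defn}[Franchise Graph]
The franchise graph of $N$ has a vertex for each nonempty subpopulation of $N$. It has an arc $A\to A'$ when a majority of $A$ prefers $f(A')$ to $f(A)$.
\end{defn}

As in \cite{ln}, we now take $f$ to be anonymous and rotationally symmetric, so that $f(A)$ is fixed by every rotation, about any center, that carries the multiset $A$ to itself. Such a function sends the three corners of an equilateral triangle to its center. Indeed, the $120^\circ$ rotation fixes only points that project onto the center. When $k\ge3$, the half-turns about the center that reverse one side and one direction normal to the triangle rule out the points off its plane.

\begin{thm}\label{thm:clique}
For all $k\ge2$ and $n\ge2$, there is a population of $3n$ voters in $\mathbb{R}^k$ whose franchise graph contains the complete digraph on $n$ vertices, and hence an $n$-cycle, for every rotationally symmetric and anonymous social choice function $f$.
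\end{thm}

\begin{proof}
Work in a plane, identified with $\mathbb{C}$. Choose distinct points $c_1,\dots,c_n$ on a $60^\circ$ arc of the unit circle, and let the population consist of the triples
\[
A_j=c_j\cdot\{-1,\;2+i\sqrt3,\;2-i\sqrt3\},\qquad j=1,\dots,n .
\]
Each $A_j$ is an equilateral triangle with center $c_j$, so $f(A_j)=c_j$.

Fix $l\ne j$. By rotating and reflecting the picture, assume that $c_j=1$ and that $c_l$ has argument $\theta$ with $0<\theta\le60^\circ$. Between two points of the unit circle, a voter $v\neq0$ prefers the one that makes the smaller angle with $v$ at the origin. Thus the voter $-1$ prefers $c_l$ to $1$. So does the voter $2+i\sqrt3$, because its argument $\alpha$ exceeds $30^\circ$ and hence $|\alpha-\theta|<\alpha$. Two of the three members of $A_j$ prefer $c_l$ to $c_j$, so $A_j\to A_l$ is an arc.
\end{proof}

\begin{rem}
These are Overton elections, since the convex hull of $A_j$ contains no voter of any other $A_l$. To check this, normalize as in the proof. The only points of the triangle with modulus $\sqrt7$ are its two right-hand corners. Their arguments differ by $2\alpha$, where $60^\circ<2\alpha<180^\circ$, so neither is a voter of $A_l$. The remaining voter $-c_l$ is seen from $-1$ at an angle $90^\circ-\theta/2\ge60^\circ$ to the real axis, while the whole triangle is seen within $30^\circ$ of that axis.
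\end{rem}

Theorem~\ref{thm:clique} implies Theorems 3--7 of \cite{ln}. These give a two-cycle in $\mathbb{R}^2$, a three-cycle in $\mathbb{R}^2$ for the yolk center (which is anonymous and rotationally symmetric), cycles of every length in $\mathbb{R}^3$, a clique of size $4$ in $\mathbb{R}^3$, and cliques of size $k+1$ in $\mathbb{R}^k$ for $k\ge3$.

\section{Discussion}

The circles of radius $7/2$ about the corners of our triangle touch at the midpoints of the sides. These points of contact are the exceptions that require a second stage in \cite{ln}. Splitting each midpoint into two voters removes them, because the balls of radius $3$ about the corners are pairwise disjoint, while the balls of radius $4$ still have no point common to all three. Placing every voter on the boundary also settles the vote directly, since each side is already a majority. There is then no need for a replication theorem, or for the approximation argument of \cite{dah}.

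Theorem~\ref{thm:clique} shows that, for rotationally symmetric and anonymous rules, the additional dimensions used in \cite{ln} are not needed for long cycles or large cliques. Two issues suffice, with three voters enfranchised at a time.

\section{Future Work}

We chose the population in theorem~\ref{thm:main} for ease of verification, and we do not claim that 15 voters is the minimum. It would be interesting to determine the smallest planar population that is disenfranchisement unstable for every unanimous rule. We also leave open whether unanimity alone, without rotational symmetry, forces cycles in some franchise graph.

\section{Appendix}

The replication theorem \cite[Theorem 2]{ln} is not used above. Since it also applies outside Euclidean space, we record it for completeness. The count is that of \cite{ln}, phrased in terms of margins, and we claim no novelty for it.

Let $V$ be any set in which a voter's preferences depend only on the voter's location, and let $N$ be a population of $n$ voters. Suppose that $D\subseteq V$ is a set of $m$ points such that every point of $V$ loses a vote in $N$ to some member of $D$. Let $M$ consist of $m+1$ copies of $N$ and one voter at each point of $D$, for a total of $(m+1)n+m$ voters. Then $M$ is franchise unstable for every $f$ with the unanimity property. Indeed, some $d\in D$ beats $f(M)$ in $N$ by a margin of at least $1$. Its margin in $M$ is at least $(m+1)-m>0$, and $f(\{d\})=d$.

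\subsection{Statement on AI Use}
This manuscript, including its proofs, was written by an AI system.

\end{document}
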